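\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}
\newtheorem{Algorithm}{Algorithm}

\title{Maximizing a Submodular Function\\ Hidden by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric difference transformation of a set function shifts the origin of the hypercube. Undoing an unknown shift of a submodular function is known to take exponentially many oracle calls. This paper asks how well the function can be maximized \emph{without} undoing the shift, and answers the question for variables with any number $k$ of labels. Let $f$ be a nonnegative submodular function on $\{0,\ldots,k-1\}^V$, and suppose that we can only evaluate $g(x)=f(x+s \bmod k)$ for an unknown vector $s$. We show that the best approximation ratio attainable with polynomially many calls is exactly $1/k$, whereas it is $1/2$ when $s$ is known. The ratio is still $1/k$ when each variable undergoes an arbitrary unknown permutation, and it is $1/2$ under unknown reflections. These are cases of one theorem: if the same $\kappa$ labels can occur at the two ends of a hidden order, then the optimal ratio is $1/\kappa$. Our algorithm is deterministic, and the matching bound holds for randomized algorithms.
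\end{abstract}

\section{Introduction}
\subsection{Submodular function and origin-shift}
\paragraph{Submodular function on a product of chains.}
Let $V$ be a set of $n$ variables, and let $D=\{0,\ldots,k-1\}$ be a set of $k\ge2$ \emph{labels}. A function $f\colon D^V\to\mathbb{R}$ is \emph{submodular} if
\[
 f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)\qquad(x,y\in D^V),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Set functions are the case $k=2$. A nonnegative submodular function can be maximized within a factor $1/2$ by polynomially many calls to its value oracle \cite{BFNS,NRW}, and no larger constant is possible \cite{FMV}.

\paragraph{Symmetric difference.}
Nakashima, Yamauchi, Kijima and Yamashita \cite{NYKY} studied the \emph{SD-transformation} $g(X)=f(X\vartriangle S)$ of a submodular set function $f$, as a discrete change of variables. They proposed to look for a \emph{canonical set}, that is, a shift which makes $g$ submodular again, after which the usual optimization algorithms apply. They also proved that finding one takes exponentially many oracle calls in general. Minimizing $g$ is just as hard, because $g$ may be constant except for one smaller value. This example is no obstacle to maximization. We therefore ask how much of the ratio $1/2$ survives an unknown change of variables.

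\subsection{$\Pi$-transformation of a submodular function}
Let $\Pi$ be a nonempty set of permutations of $D$. A \emph{$\Pi$-transformation} of $f$ is a function of the form
\[
 g(x)=f\bigl((\pi_u(x_u))_{u\in V}\bigr)\qquad\text{with }\pi_u\in\Pi\text{ for each }u\in V.
\]
An SD-transformation adds a fixed vector modulo $2$. For larger $k$ it has three natural counterparts: reflections, cyclic shifts and arbitrary permutations. They preserve the grid, the torus and the Hamming graph on $D^V$, respectively.

We call $\Pi$ \emph{balanced} if
\[
 \{\pi^{-1}(0)\mid\pi\in\Pi\}=\{\pi^{-1}(k-1)\mid\pi\in\Pi\}.
\]
We denote this set of \emph{possible ends} by $K$, and put $\kappa=|K|\ge2$. Every transitive group is balanced, and so is every set closed under the reversal $\pi\mapsto k-1-\pi$.

\subsection{Contribution}
We study the following problem for a known balanced set $\Pi$.

\begin{problem}\label{prob}
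Given a value oracle of a $\Pi$-transformation $g$ of a nonnegative submodular function, find $x\in D^V$ with $g(x)$ as large as possible.
\end{problem}

We show that \emph{the optimal approximation ratio for Problem~\ref{prob} is $1/\kappa$}. A deterministic algorithm attains $1/\kappa$ with $\Order(\kappa n^4k^3)$ oracle calls (Theorem~\ref{thm:alg}). Any larger constant requires exponentially many calls, even with randomization (Theorem~\ref{thm:hard}). In particular, we obtain the following ratios.
\begin{center}
\begin{tabular}{lc}
\hline
Unknown change of each variable & Optimal ratio\\
\hline
symmetric difference ($k=2$) & $1/2$\\
identity or reflection $\alpha\mapsto k-1-\alpha$ & $1/2$\\
cyclic shift $\alpha\mapsto\alpha+s\bmod k$ & $1/k$\\
arbitrary permutation & $1/k$\\
\hline
\end{tabular}
\end{center}
Thus the ratio depends only on the number of possible ends. Uncertainty about the direction of an order, or about its interior, costs nothing.

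The algorithm maintains a \emph{model} $h$ of $g$ which is submodular in a known order. It compares $g$ with $h$ at polynomially many points, and each disagreement reveals a new piece of the hidden orders. The main step (Theorem~\ref{thm:cert}) is that agreement at these points bounds $g-h$ from above on all of $D^V$, although $g$ may still differ greatly from $h$. The bound is a multiple of the values of $h$ at the two ends of the lattice. The same values appear as a surplus in the analysis of the double greedy algorithm, and the two estimates combine to give exactly $1/\kappa$.

\subsection{Related works}
\paragraph{Hidden orders.}
The closest work is \cite{NYKY}. Its Lemma~3.1 shows how an SD-transformation changes the sign of a 2-face, and our Lemma~\ref{lem:update} builds on that rule. Functions that are submodular after reordering the labels are called \emph{permuted submodular} in the study of graphical models \cite{Savchynskyy}. Schlesinger \cite{Schlesinger} finds the orders in polynomial time for an explicitly given sum of pairwise terms. In the oracle model this is impossible, by \cite{NYKY}. Sonthalia, Seigal and Mont\'ufar \cite{SSM} decompose set functions into summands that are submodular in different orders.

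\paragraph{Unconstrained maximization.}
The ratio $1/2$ for set functions is due to Buchbinder, Feldman, Naor and Schwartz \cite{BFNS}. Their double greedy algorithm was derandomized by Buchbinder and Feldman \cite{BF}. On products of chains, Gottschalk and Peis \cite{GP} obtained $1/3$, and Niazadeh, Roughgarden and Wang \cite{NRW} obtained $1/2$. All these algorithms start from the least and greatest points, which are unknown in Problem~\ref{prob}.

The local search of Feige, Mirrokni and Vondr\'ak \cite{FMV} and the simulated annealing of Oveis Gharan and Vondr\'ak \cite{OV} treat insertions and deletions alike. Their ratios $2/5$ and $0.41$ therefore carry over to SD-transformations. We know of no published guarantee for Problem~\ref{prob} with $k\ge3$. Our lower bound follows the concentration method of \cite{FMV,Vondrak}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and explains how to improve it from a disagreement. Section~\ref{sec:cert} constructs the test points and bounds the error of a model that passes the test. Section~\ref{sec:max} gives the algorithm and the matching bad example. Section~\ref{sec:concl} lists some open questions. Appendix~\ref{apx} proves the form of the double greedy guarantee that we use.

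\section{Preliminary: learning from 2-faces}\label{sec:prelim}
\subsection{Hidden orders and 2-faces}
Fix a $\Pi$-transformation $g$ of a submodular function. The \emph{hidden order} of a variable $u$ puts $\alpha$ below $\beta$ when $\pi_u(\alpha)<\pi_u(\beta)$. Until the end of Section~\ref{sec:alg}, comparisons of labels or points, intervals $[a,b]$, and the operations $\vee,\wedge$ refer to the hidden orders. In this sense $g$ is submodular. Let $\bot$ and $\top$ be the least and greatest points. All their coordinates belong to $K$.

We write $x[A\leftarrow y]$ for the point that equals $y$ on $A\subseteq V$ and equals $x$ elsewhere. Similarly, $x[u\leftarrow\alpha]$ is $x$ with $x_u$ replaced by $\alpha$. If $x\le y$ outside $A$ and $a\le b$ on $A$, then submodularity for the pair $x[A\leftarrow b]$, $y[A\leftarrow a]$ reads
\begin{equation}\label{eq:dr}
 g(y[A\leftarrow b])-g(y[A\leftarrow a])\le g(x[A\leftarrow b])-g(x[A\leftarrow a]).
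\end{equation}

A \emph{2-face} consists of a point $x$, distinct variables $u,v$, two labels $\alpha,\alpha'$ for $u$, and two labels $\beta,\beta'$ for $v$. Abbreviating $g(x[u\leftarrow\alpha][v\leftarrow\beta])$ to $g(\alpha,\beta)$, we define its \emph{value} as
\[
 \Phi=g(\alpha',\beta)+g(\alpha,\beta')-g(\alpha,\beta)-g(\alpha',\beta').
\]
A function on a finite product of chains is submodular if and only if $\Phi\ge0$ on every 2-face with $\alpha<\alpha'$ and $\beta<\beta'$ \cite{Topkis}.

\subsection{Charts}
We record partial knowledge of the hidden orders in a \emph{chart}. It consists of a partition of $V$ into \emph{blocks} and a function $\varphi_u\colon D\to\mathbb{R}$ for each $u\in V$, subject to two conditions.
\begin{itemize}
\item[(C1)] For each block $C$, the functions $\varphi_u$ $(u\in C)$ are all nondecreasing or all nonincreasing in the hidden orders.
\item[(C2)] If the block of $u$ has at least two elements, then $\varphi_u$ is nonconstant.
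\end{itemize}
We do not know which alternative of (C1) holds. A \emph{level} of $u$ is a maximal set of labels on which $\varphi_u$ is constant. Each level is an interval of the hidden order. The \emph{rank} of a chart is the total number of levels of all variables minus the number of blocks, so it is less than $nk$. The \emph{trivial chart} has singleton blocks and $\varphi_u\equiv0$, and its rank is $0$.

A 2-face \emph{refutes} the chart if $\Phi\ne0$ and, in addition, $u,v$ lie in different blocks or $\alpha,\alpha'$ lie in the same level of $u$.

\begin{lemma}\label{lem:update}
Given a chart and a 2-face refuting it, we can compute a chart of larger rank with $\Order(k)$ oracle calls.
\end{lemma}
\begin{proof}
Exchanging $\beta$ and $\beta'$ if necessary, assume $\Phi>0$. By submodularity, $\alpha<\alpha'$ holds if and only if $\beta<\beta'$. For $\gamma\in D$, put
\[
 \delta_u(\gamma)=g(\gamma,\beta)-g(\gamma,\beta'),\qquad
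 \delta_v(\gamma)=g(\alpha,\gamma)-g(\alpha',\gamma).
\]
Both functions are monotone by \eqref{eq:dr}. Since
$\delta_u(\alpha')-\delta_u(\alpha)=\delta_v(\beta')-\delta_v(\beta)=\Phi>0$,
they are nonconstant and have the same direction.

We can compare the directions of two nonconstant monotone functions $\varphi,\delta$ on a chain without knowing the chain. They agree exactly when
\[
 \sum_{\gamma,\gamma'\in D}(\varphi(\gamma)-\varphi(\gamma'))(\delta(\gamma)-\delta(\gamma'))>0,
\]
because no two terms have opposite signs and the term of the two ends is nonzero.

If $\varphi_u$ is nonconstant and opposite to $\delta_u$, negate $\varphi_w$ for all $w$ in the block of $u$. Then do the same for $v$. When the two blocks coincide, the second negation does not occur, by (C1) and (C2). Now every $\varphi_w$ in the two blocks is monotone in the direction of $\delta_u$ and $\delta_v$. Add $\delta_u$ to $\varphi_u$, add $\delta_v$ to $\varphi_v$, and unite the two blocks. The result is a chart.

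The new levels refine the old ones, since we added functions of the same direction. Either two different blocks were united, or the common level of $\alpha$ and $\alpha'$ was split. Hence the rank increases.
\end{proof}

\subsection{The model of a chart}
Fix any point $e\in D^V$. For each $u$, choose one representative in each level, with $e_u$ representing its own level. Let $\rho_u(\alpha)$ be the representative of the level of $\alpha$, and let $\rho(x)=(\rho_u(x_u))_{u\in V}$. The map $\rho$ preserves the hidden order, because levels are intervals. Put
\[
 m_u(\alpha)=g(e[u\leftarrow\alpha])-g(e[u\leftarrow\rho_u(\alpha)]).
\]
The \emph{model} $h$ and the \emph{residual} $r$ of the chart are
\begin{equation}\label{eq:model}
 h(x)=g(e)+\sum_{C}\bigl(g(e[C\leftarrow\rho(x)])-g(e)\bigr)+\sum_{u\in V}m_u(x_u),
 \qquad r=g-h,
\end{equation}
where $C$ ranges over the blocks. Each of them can be evaluated with $\Order(n)$ oracle calls.

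\begin{observation}
The model has the following properties.
\begin{itemize}
\item[{\rm(H1)}] $h$ is a sum of functions, each depending on a single block.
\item[{\rm(H2)}] $h(x)-\sum_u m_u(x_u)$ depends only on the levels of the coordinates of $x$.
\item[{\rm(H3)}] $r(e[C\leftarrow\rho(x)])=0$ for every block $C$ and every point $x$.
\item[{\rm(H4)}] If $\preceq_u$ is a linear order on $D$ along which $\varphi_u$ is nondecreasing, for each $u$, then $h$ is submodular in the product of the orders $\preceq_u$.
\end{itemize}
\end{observation}
\begin{proof}
Properties (H1)--(H3) are read off from \eqref{eq:model}. For (H4), fix a block $C$. As maps from $\preceq_u$ to the hidden order, the $\rho_u$ $(u\in C)$ are all nondecreasing or all nonincreasing, by (C1). Thus $x\mapsto e[C\leftarrow\rho(x)]$ either preserves joins and meets or exchanges them. In both cases its composition with $g$ is submodular. The other terms of $h$ are modular.
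\end{proof}

\begin{lemma}\label{lem:witness}
Given a point $y$ with $r(y)\ne0$, we can find a 2-face refuting the chart with $\Order(n)$ oracle calls.
\end{lemma}
\begin{proof}
By a \emph{walk} between two points we mean changing their differing coordinates one at a time, in a fixed order of $V$. With $y'=\rho(y)$, we have
\[
 r(y)=\Bigl[g(y)-g(y')-\sum_u m_u(y_u)\Bigr]
 +\Bigl[g(y')-g(e)-\sum_C\bigl(g(e[C\leftarrow y'])-g(e)\bigr)\Bigr].
\]

Case i) The first bracket is nonzero. Some step of the walk from $y'$ to $y$, changing $u$ from $\alpha=y'_u$ to $\alpha'=y_u$ at a point $x$, changes $g$ by an amount different from $m_u(y_u)$. The latter is the effect of the same change of label at $x'=e$. Here $\alpha$ and $\alpha'$ lie in the same level.

Case ii) The second bracket is nonzero. Compare the walk from $e$ to $y'$ with the walks from $e$ to the points $e[C\leftarrow y']$. For some block $C$ and some $u\in C$, the change from $\alpha=e_u$ to $\alpha'=y'_u$ has different effects at two points $x,x'$ that agree on $C$.

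In both cases, $\partial(z)=g(z[u\leftarrow\alpha'])-g(z[u\leftarrow\alpha])$ satisfies $\partial(x)\ne\partial(x')$. Some step of the walk from $x$ to $x'$, at a variable $v\ne u$, changes $\partial$. This step gives a 2-face of nonzero value. In Case ii) we have $v\notin C$, so the 2-face refutes the chart in both cases.
\end{proof}

\section{Bounding the error of a model}\label{sec:cert}
Fix a chart. We construct a set $\mathcal{T}$ of polynomially many points such that, if $r$ vanishes on $\mathcal{T}$, then $r$ is bounded from above everywhere. The construction uses only the chart, the set $K$ and the oracle.

\subsection{Testing an interval}
Enumerate $V$ as $w_1,\ldots,w_n$, and let $C$ be a block. Let $\tau_i(x)$ be obtained from $x$ by replacing the coordinates $w_1,\ldots,w_i$ with those of $e[C\leftarrow\rho(x)]$. For points $a,b$ that agree outside $C$, define
\[
 T(C,a,b)=\bigl\{\tau_i(c)[w_i\leftarrow\alpha]\bigm| c\in\{a,b\},\ 1\le i\le n,\ \alpha\in D\bigr\}.
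\]
This set has at most $2nk$ points and is symmetric in $a$ and $b$.

\begin{lemma}\label{lem:interval}
If $a\le b$ and $r$ vanishes on $T(C,a,b)$, then $r$ vanishes on $[a,b]$.
\end{lemma}
\begin{proof}
Let $x\in[a,b]$. We have $\tau_0(x)=x$, and $r(\tau_n(x))=0$ by (H3). It suffices to prove $r(\tau_{i-1}(x))=r(\tau_i(x))$ for each $i$. Put $w=w_i$, $\alpha=x_w$ and $\alpha'=\tau_i(x)_w$, and consider
\[
 \Delta(z)=r(z[w\leftarrow\alpha])-r(z[w\leftarrow\alpha'])
 \qquad\text{for } z\in[\tau_i(a),\tau_i(b)].
\]
The contribution of $g$ to $\Delta$ is monotone in $z$, by \eqref{eq:dr}. The contribution of $h$ is constant. Indeed, if $w\in C$, then $\alpha$ and $\alpha'$ lie in the same level, and (H2) applies. If $w\notin C$, then (H1) applies, because only coordinates in $C$ vary on the interval.

Hence $\Delta$ is monotone. It vanishes at both ends of the interval by hypothesis, so it vanishes throughout. Since $\tau_i$ preserves the order, $\tau_i(x)$ lies in the interval. The equality $\Delta(\tau_i(x))=0$ is the required one.
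\end{proof}

\subsection{Anchors and test points}
Call a pair of distinct labels in $K$ \emph{extreme} for $u$ if the first minimizes $\varphi_u$ over $D$ and the second maximizes it. At least one of $(\bot_u,\top_u)$ and $(\top_u,\bot_u)$ is extreme. Choose an extreme pair $(p_u,q_u)$ with the largest value of $m_u(p_u)+m_u(q_u)$. Then enumerate $K$ as $a^1_u,\ldots,a^\kappa_u$, with $a^1_u=p_u$ and $a^\kappa_u=q_u$. We call the resulting points $a^1=p,\ a^2,\ldots,\ a^\kappa=q$ the \emph{anchors}.

\begin{observation}\label{obs:anchor}
On each block, $p$ and $q$ are comparable. For each $u$, the label $(p\wedge q)_u$ lies in the level of $\bot_u$, and $(p\vee q)_u$ lies in the level of $\top_u$. Moreover,
\begin{equation}\label{eq:ends}
 h(\bot)+h(\top)\le h(p)+h(q).
\end{equation}
\end{observation}
\begin{proof}
If $\varphi_u$ is constant, then $\{u\}$ is a block with one level, and the first two claims are trivial for it. On any other block, $\varphi_u(p_u)<\varphi_u(q_u)$ holds for all its variables, and the claims follow from (C1).

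Now (H1) gives $h(p)+h(q)=h(p\wedge q)+h(p\vee q)$. By (H2), this exceeds $h(\bot)+h(\top)$ by
$\sum_u\bigl(m_u(p_u)+m_u(q_u)-m_u(\bot_u)-m_u(\top_u)\bigr)$,
which is nonnegative by the choice of $p$ and $q$.
\end{proof}

For an anchor $a$, a block $C$ and $c\in\{p,q\}$, define the point $b=b(a,C,c)$ by
\[
 b_v=\begin{cases}
 c_v&\text{if $v\in C$, and $a_v$ and $c_v$ lie in different levels,}\\
 a_v&\text{otherwise.}
 \end{cases}
\]
One of the two choices of $c$ agrees with $p\vee q$ on $C$. For that choice,
\begin{equation}\label{eq:push}
 a\le b,\quad\text{and $b_v$ lies in the level of $\top_v$ for every }v\in C.
\end{equation}
We cannot tell which choice it is, so we test both. Let
\[
 \mathcal{T}=\bigcup T\bigl(C,\ a[u\leftarrow\alpha],\ b(a,C,c)[u\leftarrow\alpha]\bigr),
\]
where the union is over all anchors $a$, points $c\in\{p,q\}$, blocks $C$, variables $u\in C$ and labels $\alpha\in D$. Then $|\mathcal{T}|\le4\kappa n^2k^2$.

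\subsection{Key lemma}
The next lemma says that, once the test is passed, the residual can only decrease as we move monotonically away from an anchor.

\begin{lemma}\label{lem:key}
Suppose that $r$ vanishes on $\mathcal{T}$, and let $a$ be an anchor. Then $r(a)=0$, and
\[
 r(\top)\le r(x)\le0\quad\text{for all }x\ge a,\qquad
 r(\bot)\le r(x)\le0\quad\text{for all }x\le a.
\]
\end{lemma}
\begin{proof}
We have $a\in\mathcal{T}$, so $r(a)=0$. For the first pair of inequalities it suffices to show that $r(x[u\leftarrow\alpha])\le r(x)$ whenever $x\ge a$ and $\alpha>x_u$.

Let $C$ be the block of $u$. Take $b=b(a,C,c)$ satisfying \eqref{eq:push}, and put $z=x\wedge b$. For every $v\in C$, the labels $z_v$ and $x_v$ lie in the same level: either they are equal, or $z_v=b_v<x_v\le\top_v$. By (H1) and (H2),
\[
 h(x[u\leftarrow\alpha])-h(x)=h(z[u\leftarrow\alpha])-h(z[u\leftarrow x_u]).
\]
Since $z\le x$, inequality \eqref{eq:dr} gives the same relation for $g$ with $\le$ in place of $=$. Therefore
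\[
 r(x[u\leftarrow\alpha])-r(x)\le r(z[u\leftarrow\alpha])-r(z[u\leftarrow x_u]).
\]
For every label $\gamma$ we have $a[u\leftarrow\gamma]\le z[u\leftarrow\gamma]\le b[u\leftarrow\gamma]$. Both terms on the right-hand side thus vanish by Lemma~\ref{lem:interval}, as required.

Reversing all hidden orders keeps $g$ submodular and keeps (C1) and (C2) valid. It changes neither $h$ nor $\mathcal{T}$, and it exchanges $\bot$ and $\top$. This proves the second pair of inequalities.
\end{proof}

\subsection{An upper bound at every point}
Most points are comparable with no anchor. We reach them by using the fact that each $\bot_u$ occurs in some anchor.

\begin{theorem}\label{thm:cert}
Suppose that $r$ vanishes on $\mathcal{T}$. Then every $x\in D^V$ satisfies
\[
 r(x)\le-(\kappa-1)\,r(\top)\qquad\text{and}\qquad r(x)\le-(\kappa-1)\,r(\bot).
\]
\end{theorem}
\begin{proof}
We prove the first inequality. The second follows by reversing all hidden orders.

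Put $y=x\vee(p\wedge q)$ and $y'=x\vee p\vee q$. These are the meet and the join of $x\vee p$ and $x\vee q$. On each block the latter two points are comparable, by Observation~\ref{obs:anchor}. Hence (H1) gives $h(y)+h(y')=h(x\vee p)+h(x\vee q)$. The submodularity of $g$ and Lemma~\ref{lem:key} now yield
\[
 r(y)+r(y')\le r(x\vee p)+r(x\vee q)\le0.
\]
Since $y'\ge p$, Lemma~\ref{lem:key} also gives $r(y')\ge r(\top)$. Thus
\begin{equation}\label{eq:first}
 r(y)\le-r(\top).
\end{equation}

It remains to descend from $y$ to $x$. If $x_u\ne y_u$, then $\bot_u\le x_u<y_u=(p\wedge q)_u$. In this case $x_u$ and $y_u$ lie in the same level, by Observation~\ref{obs:anchor}, and $\bot_u\in K\setminus\{p_u,q_u\}$. The variables on which $x$ and $y$ differ are therefore partitioned into the $\kappa-2$ possibly empty sets
\[
 I_j=\{u\in V\mid x_u\ne y_u,\ a^j_u=\bot_u\}\qquad(1<j<\kappa).
\]
Change the coordinates from $y$ to $x$, one set $I_j$ at a time. The effect of the step for $I_j$ on $h$ is independent of the other coordinates, by (H2). Its effect on $g$ is largest when all other coordinates are those of $\top$, by \eqref{eq:dr}. So this step increases $r$ by at most
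\[
 r(\top[I_j\leftarrow x])-r(\top[I_j\leftarrow y]).
\]
Both of these points lie above $a^j$, because $a^j$ agrees with $\bot$ on $I_j$. By Lemma~\ref{lem:key}, the difference is at most $-r(\top)$. Adding the $\kappa-2$ steps to \eqref{eq:first} completes the proof.
\end{proof}

\section{The optimal approximation ratio}\label{sec:max}
\subsection{A deterministic $1/\kappa$-approximation}\label{sec:alg}
We maximize the model by the double greedy algorithm, in the following form. For $k=2$ it is proved in \cite{BF}. For general $k$ it combines the choice of a label in \cite{NRW} with the derandomization in \cite{BF}, and Appendix~\ref{apx} gives the details.

\begin{proposition}[cf.\ \cite{BF,NRW}]\label{prop:dg}
Let $h\colon D^V\to\mathbb{R}$ be submodular in a known product of linear orders, with least point $p$ and greatest point $q$. With $\Order(n^2k^2)$ evaluations of $h$, we can deterministically find $z$ such that
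\[
 4h(z)\ge2\max h+h(p)+h(q).
\]
\end{proposition}

Our algorithm refines its hypothesis whenever it meets a counterexample, as in exact learning \cite{Angluin}.

\begin{Algorithm}\label{alg}{\normalfont\
\begin{enumerate}
\item Start with the trivial chart.
\item Form the model $h$, the anchors $p=a^1,\ldots,a^\kappa=q$, and the set $\mathcal{T}$.
\item For each $u$, sort the labels by nondecreasing $\varphi_u$, with $p_u$ first and $q_u$ last. Apply Proposition~\ref{prop:dg} to $h$ in these orders, and let $z$ be the result.
\item If $r(y)\ne0$ for some $y\in\mathcal{T}\cup\{z\}$, then update the chart by Lemmas~\ref{lem:witness} and~\ref{lem:update}, and return to Step~2.
\item Output the point among $z,p,q$ with the largest value of $g$.
\end{enumerate}}
\end{Algorithm}

\begin{theorem}\label{thm:alg}
Let $\Pi$ be balanced, and let $g$ be a $\Pi$-transformation of a submodular function. Algorithm~\ref{alg} makes $\Order(\kappa n^4k^3)$ oracle calls, and its output $x^*$ satisfies
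\[
 g(x^*)\ge\frac1\kappa\max g+\frac{\kappa-1}{\kappa}\cdot\frac{g(\bot)+g(\top)}2 .
\]
In particular, it is a $1/\kappa$-approximation algorithm for Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Step~3 is valid by (H4). Each update increases the rank, so there are at most $nk$ rounds. A round evaluates $h$ or $r$ at $\Order(\kappa n^2k^2)$ points, at a cost of $\Order(n)$ calls each. This dominates its other calls and gives the stated total.

Consider the last round, in which $r$ vanishes on $\mathcal{T}\cup\{z\}$. By Lemma~\ref{lem:key}, $g$ and $h$ agree at $p$ and $q$ as well as at $z$. Let $o$ maximize $g$. Averaging the two inequalities of Theorem~\ref{thm:cert} at $o$, we obtain
\begin{align*}
 g(o)+(\kappa-1)\frac{g(\bot)+g(\top)}2
 &\le h(o)+(\kappa-1)\frac{h(\bot)+h(\top)}2\\
 &\le h(o)+(\kappa-1)\frac{h(p)+h(q)}2&&\text{(by \eqref{eq:ends})}\\
 &\le 2h(z)+(\kappa-2)\frac{h(p)+h(q)}2&&\text{(by Proposition~\ref{prop:dg})}\\
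 &\le\kappa\,g(x^*).&&\qedhere
\end{align*}
\end{proof}

\subsection{A bad example matching the ratio}
The ratio cannot be improved, even when $f$ is known and only the permutations are hidden.

\begin{theorem}\label{thm:hard}
Let $\Pi$ be balanced, let $n$ be even, and let $0<\varepsilon<1/2$. For every randomized algorithm making at most $N$ oracle calls, there is an instance $g$ of Problem~\ref{prob}, with $\max g>0$, on which the output $x^*$ satisfies
\[
 \E[g(x^*)]\le\Bigl(\frac1\kappa+\varepsilon+2(N+1)\exp(-\varepsilon^2n)\Bigr)\max g.
\]
Hence the ratio $1/\kappa+2\varepsilon$ requires at least $\frac\varepsilon2\exp(\varepsilon^2n)-1$ calls.
\end{theorem}
\begin{proof}
Put $\theta=1/\kappa+\varepsilon<1$, and write $t_+=\max\{t,0\}$. For $\xi,\eta\in[0,1]$, define
\[
 F(\xi,\eta)=\theta(1-\theta)+(\xi-\theta)(\eta-\theta)-(\theta-\xi)_+(\theta-\eta)_+ .
\]
On $[0,\theta]^2$ this is the constant $\theta(1-\theta)$. Elsewhere the last term vanishes, and the middle term lies between $-\theta(1-\theta)$ and $(1-\theta)^2$. Thus $0\le F\le1-\theta=F(1,1)$.

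The function $F$ is concave in each argument separately. It is also supermodular: for $\xi<\xi'$ and $\eta<\eta'$,
\begin{multline*}
 F(\xi',\eta')+F(\xi,\eta)-F(\xi',\eta)-F(\xi,\eta')\\
 =(\xi'-\xi)(\eta'-\eta)-\bigl((\theta-\xi)_+-(\theta-\xi')_+\bigr)\bigl((\theta-\eta)_+-(\theta-\eta')_+\bigr)\ge0.
\end{multline*}

Split $V$ into halves $V_1$ and $V_2$. Let $\xi(y)$ be the fraction of $u\in V_1$ with $y_u=0$, and let $\eta(y)$ be the fraction of $u\in V_2$ with $y_u=k-1$. We claim that $f(y)=F(\xi(y),\eta(y))$ is submodular in the usual order. It suffices to check the 2-faces. Raising two variables of the same half moves one argument of $F$ in the same direction, so concavity applies. Raising one variable in each half moves $\xi$ weakly down and $\eta$ weakly up, so supermodularity applies. This proves the claim. Also, $f\ge0$ and $\max f=1-\theta$.

Choose $\lambda_u\in K$ uniformly and independently for each $u$. Since $\Pi$ is balanced, we can choose $\pi_u\in\Pi$ with $\pi_u(\lambda_u)=0$ for $u\in V_1$, and with $\pi_u(\lambda_u)=k-1$ for $u\in V_2$. Let $g$ be the resulting transformation of $f$. For a fixed point $x$, each argument of $F$ in $g(x)$ is an average of $n/2$ independent indicators of the events $x_u=\lambda_u$. Each indicator has mean at most $1/\kappa$. By Hoeffding's inequality,
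\[
 \Pr[g(x)\ne\theta(1-\theta)]\le2\exp(-\varepsilon^2n).
\]

Fix the random bits of the algorithm, and run it on the constant function $\theta(1-\theta)$. Its queries and its output form a set of at most $N+1$ points, independent of $\lambda$. Except with probability $2(N+1)\exp(-\varepsilon^2n)$, the function $g$ takes this constant value at all of them. Then the algorithm behaves identically on $g$, and its output has value $\theta\max g$. Otherwise the value is at most $\max g$. Averaging over the random bits and $\lambda$ shows that some choice of $\lambda$ satisfies the stated bound.
\end{proof}

\subsection{A remark on Theorem~\ref{thm:cert}}
The same example shows that the coefficient $\kappa-1$ in Theorem~\ref{thm:cert} is best possible. For large $n$, with high probability the model of the trivial chart is the constant $\theta(1-\theta)$ and passes the test. Then $\max r=(1-\theta)^2$ and $r(\top)=r(\bot)=-\theta(1-\theta)$. The ratio of their absolute values is $(1-\theta)/\theta$, which tends to $\kappa-1$ as $\varepsilon\to0$.

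\section{Concluding Remark}\label{sec:concl}
We determined the cost of an unknown coordinatewise change of variables in submodular maximization. For every balanced $\Pi$, the optimal ratio is the reciprocal of the number of possible ends. In particular, a canonical set is unnecessary for maximizing an SD-transformation with the optimal ratio.

Three questions remain. The first is the optimal ratio when $\Pi$ is not balanced. The second is whether $1/\kappa$ can be attained with a number of calls nearly linear in $n$. The third concerns changes that mix the variables, such as $g(x)=f(Ax+s)$ for an unknown invertible matrix $A$ over $\mathrm{GF}(2)$, where even the 2-faces of $f$ are hidden.

\appendix
\section{Supplement to Section~\ref{sec:alg}}\label{apx}
We prove Proposition~\ref{prop:dg}. All comparisons here refer to the known orders, in which $h$ satisfies \eqref{eq:dr}.

Let $o$ maximize $h$. A \emph{state} $\omega$ is an assignment of labels to an initial segment of the variables. For a point $c$, let $c^\omega$ be $c$ overwritten by $\omega$. Put
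\[
 \Psi(\omega)=h(p^\omega)+h(q^\omega)+2h(o^\omega).
\]
Let $u$ be the first unassigned variable, and define
\begin{align*}
 a(\alpha)&=h(p^\omega[u\leftarrow\alpha])-h(p^\omega),\qquad
 b(\alpha)=h(q^\omega[u\leftarrow\alpha])-h(q^\omega),\\
 \Gamma_\omega(\alpha,\gamma)&=a(\alpha)+b(\alpha)-2\max\{a(\gamma)-a(\alpha),\ b(\gamma)-b(\alpha)\}.
\end{align*}
Since $p^\omega\le o^\omega\le q^\omega$, inequality \eqref{eq:dr} shows that assigning $\alpha$ to $u$ increases $\Psi$ by at least $\Gamma_\omega(\alpha,o_u)$.

\begin{lemma}[cf.\ \cite{NRW}]\label{lem:game}
There is a random label $\alpha$ such that $\E[\Gamma_\omega(\alpha,\gamma)]\ge0$ for every $\gamma\in D$.
\end{lemma}
\begin{proof}
Put $d=a-b$ and $s=a+b$. The function $d$ is nondecreasing by \eqref{eq:dr}, and $a(p_u)=b(q_u)=0$. Let $A=\max a\ge0$, $B=\max b\ge0$ and $t=(A+B)/4$.

A maximizer $\alpha$ of $a$ satisfies $b(\alpha)\ge a(\alpha)-a(q_u)\ge0$. A maximizer $\alpha$ of $b$ satisfies $a(\alpha)\ge b(\alpha)-b(p_u)\ge0$. Mix these two maximizers in the ratio $A:B$, or arbitrarily if $A=B=0$. Since $4AB\le(A+B)^2$, this gives
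\begin{equation}\label{eq:mix}
 \E[a(\alpha)]\ge A-t,\qquad \E[b(\alpha)]\ge B-t.
\end{equation}

Now keep $\E[d(\alpha)]$ fixed and make $\E[s(\alpha)]$ as large as possible. This preserves \eqref{eq:mix}. The mean then lies on the upper boundary of the convex hull of the points $(d(\gamma),s(\gamma))$, $\gamma\in D$. We may thus assume that $\alpha$ is supported on labels $\alpha_1,\alpha_2$ with $d(\alpha_1)\le d(\alpha_2)$, which either coincide or give the ends of an edge of this boundary. Put
\begin{align*}
 L(\gamma)&=\E\bigl[\max\{a(\gamma)-a(\alpha),\ b(\gamma)-b(\alpha)\}\bigr]\\
 &=\tfrac12\bigl(s(\gamma)-\E[s(\alpha)]+\E|d(\gamma)-d(\alpha)|\bigr).
\end{align*}
If $d(\gamma)\ge d(\alpha_2)$, then $L(\gamma)=a(\gamma)-\E[a(\alpha)]\le t$. If $d(\gamma)\le d(\alpha_1)$, then $L(\gamma)=b(\gamma)-\E[b(\alpha)]\le t$. Otherwise $(d(\gamma),s(\gamma))$ lies on or below the edge. The last expression for $L$ is convex in this point and increasing in $s(\gamma)$, so $L(\gamma)\le\max\{L(\alpha_1),L(\alpha_2)\}\le t$. In every case,
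$\E[\Gamma_\omega(\alpha,\gamma)]\ge(A+B-2t)-2t=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dg}]
As in \cite{BF}, we maintain an explicit distribution $\mu$ on states, starting with the empty assignment. To assign the next variable, consider the following system in the unknowns $\nu(\omega,\alpha)\ge0$, where $\omega$ ranges over the support of $\mu$:
\[
 \sum_\alpha\nu(\omega,\alpha)=\mu(\omega)\quad\text{for all }\omega,\qquad
 \sum_{\omega,\alpha}\nu(\omega,\alpha)\,\Gamma_\omega(\alpha,\gamma)\ge0\quad\text{for all }\gamma\in D.
\]
Its coefficients do not involve $o$, and it is feasible by Lemma~\ref{lem:game}. Take a vertex $\nu$ of this polytope as the distribution on the extended states. The constraint for $\gamma=o_u$ shows that $\E[\Psi]$ does not decrease.

A vertex has at most $|\operatorname{supp}\mu|+k$ nonzero entries. Hence the support never has more than $nk+1$ states, and the $n$ steps use $\Order(n^2k^2)$ evaluations of $h$ in total. Initially $\Psi=h(p)+h(q)+2h(o)$, and a complete assignment $\omega$ has $\Psi(\omega)=4h(\omega)$. The best point in the final support is the required $z$.
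\end{proof}
\end{document}
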